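# Counting and sampling the representations of a semi-elementary imset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashimura, Sei, Takemura and Tanaka showed that two-by-two basic relations connect all ways of writing a semi-elementary imset $u_{\langle A,B|C\rangle}$ as a sum of elementary imsets. We ask how long the resulting random walk needs to produce a random representation. For $2\le m=|A|\le n=|B|$ we determine the logarithm of the mixing time up to $O(m\log n)$. The walk is always exponentially slow, and it has a transition at $n/m=e$: below this ratio the logarithm has order $n^2$, and above it the logarithm is $O(n\log n)$. We also count the representations asymptotically and show that almost all of them are $\sigma$-decomposable.

## 1. Introduction

Studený's imsets [11] turn derivations of conditional independence statements into identities among integer vectors. This paper concerns the set of all decompositions of one statement into elementary ones. We determine its size, its typical element, and the time needed to explore it by local changes.

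Write $AB$ for $A\cup B$, and let $\delta_S$ be the unit vector indexed by a set $S$. For disjoint finite sets $A,B,C$, the *semi-elementary imset* is
$$u_{\langle A,B|C\rangle}=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}.$$
It is *elementary* if $A$ and $B$ are singletons. A *representation* expresses it as a non-negative integer combination of elementary imsets $u_{\langle a,b|\Gamma\rangle}$ with $a\in A$, $b\in B$ and $C\subseteq\Gamma\subseteq ABC\setminus ab$. The set of representations is called the *fiber*. Its structure depends only on $m=|A|$ and $n=|B|$, so we take $C=\emptyset$ and denote it by $\mathcal F=\mathcal F_{m,n}$.

Kashimura, Sei, Takemura and Tanaka [7] proved that, for each $1\le s\le m$ and $1\le t\le n$, a representation has exactly one term with $|A\cap\Gamma|=s-1$ and $|B\cap\Gamma|=t-1$. We call this term the *cell* $(s,t)$. Their main theorem says that $\mathcal F$ is connected by the *two-by-two basic relations*
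$$u_{\langle a,b|\Gamma\rangle}+u_{\langle a,b'|b\Gamma\rangle}=u_{\langle a,b'|\Gamma\rangle}+u_{\langle a,b|b'\Gamma\rangle}$$
and their counterparts with $A$ and $B$ interchanged.

Each relation changes two neighbouring cells, which suggests the following *two-by-two walk*. With probability $1/2$ do nothing. Otherwise choose one of the $2mn-m-n$ pairs of neighbouring cells uniformly, and apply a relation to it if possible. The stationary distribution is uniform. Let $T(m,n)$ be the mixing time, that is, the number of steps needed to come within total variation distance $1/4$ of the uniform distribution from every initial state. Put
$$\Delta=\Delta(m,n)=\begin{cases}\dfrac{n^2}{e}-mn\log\dfrac nm&\text{if } n\le em,\\[4pt] 0&\text{if } n\ge em.\end{cases}$$

**Theorem 1.** *Uniformly for $2\le m\le n$,*
$$\log T(m,n)=\Delta(m,n)+n\log2+O(m\log n).$$
*Moreover $T(m,n)\ge 2^n n^{-K}$ for an absolute constant $K$.*

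Thus $T(n,n)=\exp((1/e+o(1))n^2)$, while $T(m,n)=2^{(1+o(1))n}$ for $2\le m=o(n/\log n)$. For $m=1$ the walk is the adjacent transposition shuffle, whose mixing time has order $n^3\log n$ [12].

Random walks on fibers go back to Diaconis and Sturmfels [4]. Windisch [13] showed that they fail to mix rapidly when the configuration and the moves are fixed and the fiber is dilated. His lower bound on the relaxation time is linear in the dilation factor. Here the fiber consists of 0–1 vectors of degree $mn$, and the mixing time can be exponential in that degree. For Markov bases of elementary imsets see [1, 5, 8]. We know of no earlier work on the mixing time for $\mathcal F_{m,n}$. The mechanism behind $\Delta$ is a competition between two orientations, as in the lattice rod model of Ioffe, Velenik and Zahradník [6].

Section 2 collects notation and quoted results. Section 3 describes the fiber by orderings, states two further theorems and sketches the proof of Theorem 1. Section 4 makes a comparison with exact counts. The remaining proofs are in Section 5.

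## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. The letter $K$ denotes a positive absolute constant, which may change from one occurrence to the next. An *ordering* of $A$ is a bijection $\alpha:[m]\to A$, and we write $\alpha[s]=\{\alpha(1),\dots,\alpha(s)\}$. The same notation is used for $B$. Elements of $A$ are called *letters*.

Following [7], a representation is *$(s,*)$-separable* if its cells with first index at most $s$ sum to $u_{\langle A_0,B|\emptyset\rangle}$ for some $A_0\subset A$ of size $s$. The other cells then represent $u_{\langle A\setminus A_0,B|A_0\rangle}$. The notion of $(*,t)$-separability is symmetric. A representation is *$\sigma$-decomposable* if repeated separation reduces it to single cells, so that it arises by recursive use of the semi-graphoid rule. By [7, Section 3], all representations are $\sigma$-decomposable if and only if $\min(m,n)\le2$.

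A *cut* of a permutation $\tau$ of $[n]$ is a number $t\in[n-1]$ with $\tau[t]=[t]$. Let $d(n)$ be the number of permutations without cuts (see [3]). A set $V\subseteq[n-1]$ divides $[n]$ into intervals, whose lengths $\ell_1,\dots,\ell_{|V|+1}$ we call the *parts* of $V$. There are $\prod_i d(\ell_i)$ permutations with cut set $V$, and
$$w(V)=\prod_i\ell_i!$$
permutations whose cut set contains $V$. Define
$$c(n,k)=\sum_{|V|=k-1}w(V),\qquad Z_n(x)=\sum_V x^{|V|}w(V).$$
Since $c(n,2)/n!=\sum_{t=1}^{n-1}\binom nt^{-1}$, we have
$$c(n,2)/n!=2/n+O(n^{-2}),\qquad d(n)/n!=1-O(1/n).\tag{1}$$

We use two standard bounds on the mixing time $T$ of an irreducible aperiodic chain on $\mathcal F$ with uniform stationary distribution [9, Theorems 7.4 and 12.4]. Let $\partial S$ be the set of states in a non-empty proper subset $S$ from which the chain can leave $S$ in one step. Then
$$T\ge\frac{\min(|S|,|\mathcal F\setminus S|)}{4|\partial S|}.\tag{2}$$
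If the chain is lazy and reversible with spectral gap $g$, then
$$T\le 1+g^{-1}\log(4|\mathcal F|).\tag{3}$$

## 3. Main results

We need two descriptions of the fiber. The first puts the rift analysis of [7] into coordinates and is used for counting.

**Proposition 1.** *Representations correspond bijectively to families of orderings $\alpha_1,\dots,\alpha_n$ of $A$ and $\beta_1,\dots,\beta_m$ of $B$ such that*
$$\alpha_t[s]=\alpha_{t+1}[s]\quad\text{or}\quad\beta_s[t]=\beta_{s+1}[t]\tag{4}$$
*for every $(s,t)\in[m-1]\times[n-1]$. The cell $(s,t)$ is $u_{\langle\alpha_t(s),\,\beta_s(t)\,|\,\alpha_t[s-1]\beta_s[t-1]\rangle}$.*

*Proof.* Identify $\delta_{XY}$ with $\delta_X\otimes\delta_Y$ for $X\subseteq A$ and $Y\subseteq B$. A representation reads
$$(\delta_A-\delta_\emptyset)\otimes(\delta_B-\delta_\emptyset)=\sum_{s,t}x_{st}\otimes y_{st},$$
where $x_{st}$ has the form $\delta_{aX}-\delta_X$ with $|X|=s-1$, and $y_{st}$ is analogous. Applying $\delta_X\mapsto1_{\{|X|\ge s\}}$ to the first factor gives $\sum_t y_{st}=\delta_B-\delta_\emptyset$. Hence $y_{st}=\delta_{\beta_s[t]}-\delta_{\beta_s[t-1]}$ for a unique ordering $\beta_s$. The orderings $\alpha_t$ are obtained in the same way.

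For arbitrary orderings, the two sides agree in every bidegree $(s,t)$ with $s\in\{0,m\}$ or $t\in\{0,n\}$. In any other bidegree the right-hand side has component
$$(\delta_{\alpha_t[s]}-\delta_{\alpha_{t+1}[s]})\otimes(\delta_{\beta_s[t]}-\delta_{\beta_{s+1}[t]}),$$
which vanishes exactly when (4) holds. ∎

Call $(s,t)$ an *$A$-point* if the first equality in (4) fails, and a *$B$-point* if the second fails. No point is both. *Rows* and *columns* will always consist of points, with $s$ and $t$ fixed respectively. An *$A$-run* is a maximal sequence of consecutive $A$-points in a column, and a *$B$-run* is a maximal sequence of consecutive $B$-points in a row. These are the interiors of the backslash rifts and slash rifts of [7].

In this language the separability criterion of [7, Section 5] is as follows. A representation is $(s,*)$-separable if and only if row $s$ has no $A$-point, and $(*,t)$-separable if and only if column $t$ has no $B$-point.

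Define the *weight* of $S\subseteq\mathcal F$ by $\mu(S)=|S|/(m!\,(n!)^m)$. A representation is determined by $\alpha_1$, $\beta_1$ and the permutations $\alpha_t^{-1}\alpha_{t+1}$ and $\beta_s^{-1}\beta_{s+1}$, and (4) is a condition on their cuts. Therefore the representations whose set of $A$-points is $U$ have total weight
$$\mu(U)=\prod_s\frac{w(U_s)}{n!}\prod_{R}d(|R|+1).\tag{5}$$
Here $U_s=\{t:(s,t)\in U\}$, and $R$ ranges over the runs of $U$. This is the product rule of [7, Section 4], summed over the slash rifts.

The second description is used to construct paths.

**Proposition 2.** *Representations correspond bijectively to families of orderings $\alpha_1,\dots,\alpha_n$ of $A$ and $(\gamma_a)_{a\in A}$ of $B$ such that*
$$\gamma_a[t]=\gamma_{a'}[t]\quad\text{whenever $a,a'$ occur in opposite orders in $\alpha_t$ and $\alpha_{t+1}$.}\tag{6}$$
*If $a=\alpha_t(s)$, then $\gamma_a[t-1]=\beta_s[t-1]$ and $\gamma_a[t]=\beta_s[t]$.*

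*Proof.* Fix $t\in[n-1]$ and divide $[m]$ into blocks at the cuts of $\alpha_t^{-1}\alpha_{t+1}$. The positions of a letter in $\alpha_t$ and $\alpha_{t+1}$ lie in the same block. Condition (4) says that $\beta_s[t]$ is constant on each block.

Join two letters if they occur in opposite orders. A letter lying between two joined letters in $\alpha_t$ is joined to one of them. So the components of this graph are intervals, and hence they are the blocks. Thus (6) says that $\gamma_a[t]$ is constant on each block. The stated equalities therefore define $\gamma$ consistently from $\beta$, and conversely. ∎

In these coordinates the two-by-two relations are the following moves.

* **(A)** Interchange two consecutive letters $a,a'$ of $\alpha_t$, provided $\gamma_a[t-1]=\gamma_{a'}[t-1]$ and $\gamma_a[t]=\gamma_{a'}[t]$.
* **(B)** Interchange $\gamma_a(t)$ and $\gamma_a(t+1)$, provided $a$ has the same set of predecessors in $\alpha_t$ and $\alpha_{t+1}$.

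The next theorem gives the size of the fiber and the frequency of the exceptional representations discovered in [7].

**Theorem 2.** *Let $\chi=2$ if $m=n$, and $\chi=1$ otherwise. Uniformly for $2\le m\le n$,*
$$|\mathcal F_{m,n}|=\chi\,m!\,(n!)^m\,e^{2(m-1)/n}\bigl(1+O(m/n^2)\bigr).$$
*For $3\le m\le n$, the proportion of $\sigma$-indecomposable representations is*
$$\frac{2(m-2)}{n^2}\bigl(1+O(1/n)\bigr).$$

In particular $|\mathcal F_{n,n}|\sim2e^2(n!)^{n+1}$. The case $m=2$ also follows from the recurrence in [7] and Bender's theorem on rapidly divergent series [2].

The term $\Delta$ in Theorem 1 persists even if much larger moves are allowed.

**Theorem 3.** *Let $2\le m\le n$. Consider an irreducible aperiodic chain on $\mathcal F_{m,n}$ with uniform stationary distribution which changes at most $D$ cells in each step. Its mixing time $T$ satisfies*
$$\log T\ge\Delta(m,n)-K(D+n\log n).$$

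We close this section with a sketch of the proof of Theorem 1. There are $m!(n!)^m$ representations with all $\alpha_t$ equal, and $n!(m!)^n$ with all $\beta_s$ equal. One passes from the second family to the first by bringing the letters, one at a time, to the front of every $\alpha_t$. When $j$ letters remain, this gives up $j^n$ choices and gains $n!\approx(n/e)^n$ choices. There is a net loss as long as $j>n/e$, and the logarithm of the total loss is approximately
$$n\int_0^m\Bigl(\log\frac{ey}{n}\Bigr)_+dy=\Delta(m,n).\tag{7}$$
Theorem 3 shows that no other route is substantially better. The factor $2^n$ has a separate cause. To change the common ordering $\alpha_t$, two of the chains $\gamma_a$ must meet near the middle level of the Boolean lattice of $B$.

## 4. Some numerical results

Put $r(m,n)=|\mathcal F_{m,n}|/(m!\,n!)$. Since $d(2)=1$ and $d(3)=3$, formula (5) gives $r(2,n)=Z_n(1)$ and
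$$r(3,n)=\sum_{k\ge1}\ \sum_{\ell_1+\dots+\ell_k=n}2^{k-1}\prod_i r(2,\ell_i)^2 ,$$
where the $\ell_i$ are positive. For $n=3,4,5$ this yields $161$, $2971$ and $69281$, in agreement with [7].

The following table compares the main terms of Theorem 2 with values obtained from the table and the recurrence in [7].

| $(m,n)$ | $\mu(\mathcal F)$ | $\chi e^{2(m-1)/n}$ | $\sigma$-indecomposable proportion | $2(m-2)/n^2$ |
|---|---|---|---|---|
| (2,5) | 1.93 | 1.49 | 0 | 0 |
| (2,10) | 1.37 | 1.22 | 0 | 0 |
| (3,3) | 4.47 | 7.59 | 0.012 | 0.222 |
| (3,5) | 4.81 | 2.23 | 0.052 | 0.080 |
| (4,4) | 17.45 | 8.96 | 0.083 | 0.250 |
| (5,5) | 60.80 | 9.91 | 0.215 | 0.240 |

These sizes are far from the asymptotic range. In particular, the proportion of $\sigma$-indecomposable representations rises steeply along the computed diagonal, although by Theorem 2 it eventually decays like $2/n$.

For $n/m=1,\ 1.5,\ 2,\ 2.5$, the coefficient $\Delta/n^2$ is approximately $0.368$, $0.098$, $0.021$, $0.0014$. For $n/\log n\le m\le n/e$, Theorem 1 places $\log T$ between constant multiples of $n$ and $m\log n$. We do not determine its exact order throughout that range.

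## 5. Proofs

We may assume that $n$ is large, since bounded values of $n$ are covered by enlarging the constants. We begin with estimates for compositions.

**Lemma 1.**

1. *We have $c(n,k)\le Kk\,n!\,(e/n)^{k-1}$. Consequently $Z_n(x)\le(1+Kx/n)\,n!$ for $0\le x\le n/4$, and $Z_n(x)\le Kn^2n!\max(1,ex/n)^n$ for all $x\ge0$.*
2. *If $N\ge\max(n-k,1)$, then $c(n,k)\le Kn^3e^{Kn/N}(N/e)^{n-k}$.*
3. *For $x\ge0$, the sequence $Z_1(x)=1,Z_2(x),\dots$ is log-convex.*
4. *For $n\ge2$, the sum of $2^{|V|}w(V)$ over all $V$ whose parts are at most $n/2+1$ is at most $n^K2^{-n}n!$.*

*Proof.* The inequality $j!\le e\sqrt j\,(j/e)^j$ gives, for $N\ge1$,
$$G(N):=\sum_{0\le j\le N/2}(j+1)!\,(e/N)^j\le1+\frac eN\sum_{j\ge1}(j+1)j^{3/2}2^{1-j}\le1+\frac KN.$$

For 1, choose the index of a largest part. The other parts are at most $n/2$; let $J$ be their sum. The geometric mean of the $J$ largest factors of $n!$ is at least $n/e$, so $(n-J)!\le n!(e/n)^J$. Hence $c(n,k)\le k\,n!\,(eG(n)/n)^{k-1}$, and $G(n)^n\le K$.

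For 2, write the parts as $j_i+1$, so that $\sum_i j_i=n-k\le N$. A largest part satisfies $(j_i+1)!\le Kn^2(N/e)^{j_i}$, and the others have $j_i\le N/2$. Thus $c(n,k)\le Kkn^2(N/e)^{n-k}G(N)^{k-1}$.

For 3, give the real polynomials in $y$ the inner product $\langle f,h\rangle=\int_0^\infty fh\,ye^{-y}dy$. The operator $Hf=yf+x\langle f,1\rangle$ is symmetric and positive semidefinite. Since $\langle y^{\ell-1},1\rangle=\ell!$, expanding the power gives $Z_n(x)=\langle H^{n-1}1,1\rangle$. The Cauchy–Schwarz inequality for the form $\langle H^{n-2}\cdot,\cdot\rangle$ now gives $Z_n^2\le Z_{n-1}Z_{n+1}$.

For 4, put $N=n/2+1$ and divide each $\ell_i!$ by $(N/e)^{\ell_i}$. At most three parts exceed $N/2$. Each of them contributes at most $e\sqrt n$ and has at most $n^2$ choices of index and length. For every other part, the sum of $2\,\ell!\,(e/N)^\ell$ over its possible lengths is at most $2eG(N)/N\le1$. The total is therefore at most $n^K(N/e)^n\le e^2n^K2^{-n}n!$. ∎

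For $U\subseteq[n-1]^2$, let $\omega(U)$ be the right-hand side of (5) with $d(|R|+1)$ replaced by $(|R|+2)!/2$. Thus the $i$th point of a run contributes the factor $i+2$, and $\mu(U)\le\omega(U)$. Empty rows contribute $1$, so neither quantity depends on $m$.

Fix a sufficiently small constant $0<\varepsilon\le1/32$. Call a run *long* if it has more than $\varepsilon n$ points, and call $U$ *sparse* if $|U|\le n^2/2$.

**Lemma 2.** *There is a constant $\kappa>0$ such that the sum of $\omega(U)$ over all sparse sets $U$ with a long run is at most $e^{-\kappa n}$.*

*Proof.* In this proof $K$ does not depend on $\varepsilon$. Fix the union $W$ of the long runs. Each point outside $W$ contributes at most $x=2\varepsilon n$. Suppose that $W_s$ has $j$ elements and parts $\ell_i$. Then
$$\sum_{V\supseteq W_s}x^{|V\setminus W_s|}w(V)=\prod_iZ_{\ell_i}(x)\le Z_{n-j}(x),$$
because $i\mapsto\log Z_{i+1}(x)$ is convex and vanishes at $0$, and so is superadditive. The same convexity and Lemma 1(1) give
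$$Z_{n-j}(x)\le Z_n(x)^{1-j/(n-1)}\le(1+K\varepsilon)\,n!\,(e/n)^j.$$
If $j\le3n/4$, then $x\le(n-j)/4$, and we have the better bound
$$Z_{n-j}(x)\le(1+K\varepsilon)(n-j)!\le(1+K\varepsilon)\,n!\,(2/n)^j.$$
For the last step, pair the factors of $n!/(n-j)!$ from opposite ends; each pair has product at least $n^2/4$.

Since $W$ is sparse, the better bound fails in at most $2n/3$ rows. Assign the factors $e/n$ and $2/n$ to the points of $W$. A long run with $\ell=yn$ points then contributes at most
$$(\ell+2)!\,(e/n)^\ell(2/e)^{(\ell-2n/3)_+}\le Kn^3e^{-n\psi(y)},$$
where $\psi(y)=y\log(1/y)+(y-2/3)_+\log(e/2)$. This function is continuous and positive on $(0,1]$, is increasing near $0$, and tends to $0$ there. For small $\varepsilon$, its minimum on $[\varepsilon,1]$ is therefore $\varepsilon\log(1/\varepsilon)$.

There are at most $n^3$ possible runs. Summing over non-empty $W$ gives at most
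$$e^{K\varepsilon n}\Bigl(\bigl(1+Kn^3e^{-\varepsilon n\log(1/\varepsilon)}\bigr)^{n^3}-1\Bigr).$$
This is exponentially small once $\log(1/\varepsilon)>K$. ∎

A *cluster* of $U$ is the part of $U$ lying in a maximal interval of non-empty rows. Both $\mu$ and $\omega$ are multiplicative over clusters. Let $z_i$ and $z_i^+$ be the sums of $\mu$ and $\omega$, respectively, over clusters without long runs that occupy $i$ given consecutive rows. Let $\mathcal G\subseteq\mathcal F$ consist of the representations without long $A$-runs.

**Lemma 3.** *We have $z_1=2/n+O(n^{-2})$ and $z_i\le z_i^+\le K2^{-i}n^{-\min(i,3)}$. Moreover,*
$$\mu(\mathcal G)=e^{2(m-1)/n}\bigl(1+O(m/n^2)\bigr),\qquad\sum_{U\text{ sparse}}\omega(U)\le K.$$

*Proof.* The estimate of $z_1=Z_n(1)/n!-1$ follows from (1) and Lemma 1(1). A point in the $j$th row of a cluster contributes at most $x_j=\min(j,\varepsilon n)+2$ to $\omega$. Hence
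$$z_i^+\le\prod_{j=1}^i\Bigl(\frac{Z_n(x_j)}{n!}-1\Bigr)\le\prod_{j=1}^i\frac{Kx_j}{n}.$$
The first three factors are $O(1/n)$, and all factors are at most $1/2$ if $\varepsilon$ is small. This proves the bound on $z_i^+$.

Next,
$$(1+z_1)^{m-1}(1-mz_1^2)\le\mu(\mathcal G)\le\Bigl(1+\sum_i z_i\Bigr)^{m-1}.$$
The upper bound records each cluster at its first row. For the lower bound, give each set $I$ of rows the weight $z_1^{|I|}$ and discard the sets containing two consecutive rows. The estimate of $\mu(\mathcal G)$ follows. The same upper bound with $z_i^+$, together with Lemma 2, proves the last assertion. ∎

**Proof of Theorem 2.**
First let $m=n$, and let $\mathcal G^*$ consist of the representations without long $B$-runs. In any representation, the $A$-points or the $B$-points form a sparse set. By Lemma 2 and symmetry, the complement of $\mathcal G\cup\mathcal G^*$ has weight at most $2e^{-\kappa n}$.

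To bound the intersection, note that there are $3^{(n-1)^2}$ choices of the two sets of points. A run of $\ell\le\varepsilon n$ points allows $d(\ell+1)\le(2\varepsilon n)^\ell$ permutations. Hence
$$\mu(\mathcal G\cap\mathcal G^*)\le(6\varepsilon n)^{(n-1)^2}/(n!)^{n-1}\le(6e\varepsilon)^{(n-1)^2}.$$
Thus $\mu(\mathcal F)=2\mu(\mathcal G)$ up to an exponentially small error.

Now let $m<n$. Since $\mu(U)$ does not depend on $m$, the non-sparse sets $U$ have total weight at most $\mu(S)$, where $S\subseteq\mathcal F_{n,n}$ consists of the representations with $U$ non-sparse and $U_{n-1}=\emptyset$. In $S$ the ordering $\beta_n$ is unconstrained. By (1), for at least half of its choices row $n-1$ is a single long $B$-run. The $B$-points of an element of $S$ are sparse, so the transposed Lemma 2 gives $\mu(S)\le2e^{-\kappa n}$. Therefore $\mu(\mathcal F\setminus\mathcal G)\le3e^{-\kappa n}$. In both cases Lemma 3 gives the first assertion.

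By these estimates and symmetry, it suffices to prove the second assertion inside $\mathcal G$. Separate a representation along all rows without $A$-points. A piece with at most two letters is $\sigma$-decomposable. So is a piece whose cluster is $U_s=U_{s+1}=\{t\}$: separate it along column $t$ and then along the rows. A $\sigma$-indecomposable representation must therefore contain a cluster of one of the following kinds.

* A cluster with at least three rows.
* A cluster with two rows and at least three points.
* A cluster $U_s=\{t\}$, $U_{s+1}=\{t'\}$ with $t\ne t'$.

For a given first row, the first two kinds have total weight $O(n^{-3})$, by Lemmas 3 and 1(1). The third has total weight
$$\sum_{t\ne t'}\binom nt^{-1}\binom n{t'}^{-1}=\frac2{n^2}+O(n^{-3}).$$
There are at most $m-2$ possible first rows. Multiplicativity gives the required upper bound.

For the lower bound, let $E_s$ be the event that rows $s,s+1$ form a cluster of the third kind with $\{t,t'\}=\{1,n-1\}$, and that all their other points are $B$-points. On $E_s$, both rows contain an $A$-point, and every column contains a $B$-point in one of these rows. No separation can then be the first to divide the cells with first index $s$, $s+1$ or $s+2$. So the representation is $\sigma$-indecomposable.

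For a uniform element of $\mathcal G$, a given row is non-empty with probability at most $\sum_i iz_i=O(1/n)$. By multiplicativity and (1),
$$\Pr(E_s)=2\Bigl(\frac{d(n-1)}{n!}\Bigr)^2\Pr(U_{s-1}=\dots=U_{s+2}=\emptyset)=\frac2{n^2}\bigl(1+O(1/n)\bigr),$$
where nonexistent rows count as empty. Also $\Pr(E_s\cap E_{s'})=O(n^{-4})$ for $s\ne s'$. Bonferroni's inequality completes the proof. ∎

**Proof of Theorem 3.**
Put $q=\lceil n/e\rceil$ and $\rho=m-1-q$. If $\rho\le0$, then $\Delta=O(1)$ by (7) and there is nothing to prove. Assume $\rho\ge1$.

Let $h_s$ be the number of $B$-points in row $s$, and $v_t$ the number of $A$-points in column $t$. Let $S$ consist of the representations in which $h_s>q$ for at most $\rho$ rows. Counting the representations with no $B$-points, and those with only $B$-points, gives
$$|S|\ge n!\,(m!)^n,\qquad|\mathcal F\setminus S|\ge m!\,n!\,d(n)^{m-1}.$$
Since $m\le n$, it follows that
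$$\log\min(|S|,|\mathcal F\setminus S|)\ge mn\log(m/e)-Kn\log n.\tag{8}$$

Suppose that the chain can move from $\theta\in S$ to $\theta'\notin S$, and use primes for the statistics of $\theta'$. The type of a point is determined by the four surrounding cells, so $\sum_s|h_s-h'_s|\le4D$. Choose a set $I$ of exactly $\rho$ rows which contains all rows with $h_s>q$ and otherwise consists of rows with $h_s'>q$. Then
$$\sum_s(h_s-q)_+\le\sum_{s\in I}(h_s-q)+4D.$$
Let $J=\{t:v_t>q\}$. The union of the rows in $I$ and the columns in $J$ has $\rho(n-1)+q|J|$ points. No point is both an $A$-point and a $B$-point, so this number is at least $\sum_{s\in I}h_s+\sum_{t\in J}v_t$. Hence every $\theta\in\partial S$ satisfies
$$\sum_s(h_s-q)_++\sum_t(v_t-q)_+\le\rho(n-1-q)+4D\le(m-q)(n-q)+4D.\tag{9}$$

There are at most $n^{2n}$ choices of the numbers $h_s$ and $v_t$. Each choice is realized by at most
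$$m!\,n!\prod_s c(n,n-h_s)\prod_t c(m,m-v_t)$$
representations. Apply Lemma 1(2) with $N=\max(h,q)$. Both $\log c(n,n-h)$ and $\log c(m,m-h)$, where defined, are at most
$$h\log\frac{\max(h,q)}e+K\log n\ \le\ h\log\frac qe+\lambda(h-q)_++K\log n,$$
where $\lambda=n\log(n/q)/(n-q)=O(1)$. The inequality bounds the convex function $h\log(h/q)$ by its chord on $[q,n]$.

Using (9) and $\sum_s h_s+\sum_t v_t\le mn$, we obtain
$$\begin{aligned}\log|\partial S|&\le mn\log(q/e)+n(m-q)\log(n/q)+K(D+n\log n)\\&\le mn\log(n/e)-n^2/e+K(D+n\log n).\end{aligned}$$
The theorem follows from (2) and (8). ∎

We next exhibit the second bottleneck.

**Lemma 4.** *For $2\le m\le n$ we have $T(m,n)\ge2^nn^{-K}$.*

*Proof.* If $m>n/2$, then $\Delta\ge(1/e-\tfrac12\log2)n^2>n^2/50$, and Theorem 3 applies with $D=2$.

Let $m\le n/2$ and fix a letter $a$. Let $S$ consist of the representations with $\alpha_t(1)=a$ for more than $n/2$ values of $t$. By symmetry $|S|\le|\mathcal F|/2$. The representations with all $\alpha_t$ equal show that $\mu(S)\ge1/m$.

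A move changes at most one $\alpha_t$. So on $\partial S$ we have $\alpha_t(1)=a$ for exactly $\lfloor n/2\rfloor+1$ values of $t$. The parts of $U_1$ are the lengths of the maximal intervals on which $\alpha_t(1)$ is constant, and hence are at most $n/2+1$. If $U'$ is $U$ without its first row, then $U'$ is sparse, and (5) gives
$$\mu(U)\le2^{|U_1|}\frac{w(U_1)}{n!}\,\omega(U').$$
Lemmas 1(4) and 3 yield $\mu(\partial S)\le n^K2^{-n}$. Now apply (2). ∎

For the upper bound we use the coordinates of Proposition 2. The *tail at $r$* of a representation consists of all $\alpha_t$ and $\gamma_a[t]$ with $t\ge r$. Its *restriction* to $A'\subseteq A$ is obtained by deleting the other letters from every $\alpha_t$ and forgetting their orderings $\gamma_a$. Put
$$r_0=\min(n,3m),\qquad \Pi(r)=\prod_{j=1}^m\frac{jZ_r(j)}{r!}.$$
Every factor of $\Pi(r)$ is at least $1$.

**Lemma 5.** *At most $\Pi(r)(r!)^i$ representations share a given tail at $r$ and a given restriction to a set of $m-i$ letters. For $r_0\le r\le n$ we have $\Pi(r)\le e^\Delta n^{Km}$.*

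*Proof.* Insert the missing letters one at a time. Suppose that $a$ is inserted so as to make $j$ letters, in positions $p_1,\dots,p_r$ of the first $r$ orderings. Let $V=\{t<r:p_t\ne p_{t+1}\}$. Given $V$, there are at most $j^{|V|+1}$ choices of the positions.

For $t\in V$, the letter $a$ changes its order relative to a letter already present, so (6) determines $\gamma_a[t]$. The tail determines $\gamma_a[t]$ for $t\ge r$. This leaves at most $w(V)$ choices of $\gamma_a$, with $V$ regarded as a subset of $[r-1]$. So there are at most $jZ_r(j)$ insertions, which proves the first assertion.

By Lemma 1(1), $\Pi(r)\le n^{Km}\prod_{j\le m}\max(1,ej/r)^r$. If $r\ge3m$, the product is $1$. Otherwise $r=n<3m$, and comparison with (7) bounds the product by $e^{\Delta+n}$. ∎

**Lemma 6.** *To each $\theta\in\mathcal F$ one can assign a random path $P_\theta$ of at most $n^K$ two-by-two moves, starting at $\theta$, with the following properties. The law $\nu$ of its end point does not depend on $\theta$, and for every $\eta\in\mathcal F$,*
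$$\sum_\theta\Pr(\eta\in P_\theta)\le2^ne^\Delta n^{Km}.\tag{10}$$

*Proof.* Let $\nu_r(\theta)$ be the uniform distribution on the $(r!)^m$ representations which have the same tail at $r$ as $\theta$ and satisfy $\alpha_1=\dots=\alpha_r$. The path will pass through samples of $\nu_{r_0}(\theta),\dots,\nu_n(\theta)$.

*Step 1: from $\theta$ to $\nu_{r_0}(\theta)$.* Write $r=r_0$, and list the letters as $a_1,\dots,a_m$ in the order $\alpha_r$. In stage $i=1,\dots,m$ we bring $a=a_i$ to position $i$ in each of $\alpha_1,\dots,\alpha_r$. At the start of the stage, $a_1,\dots,a_{i-1}$ already occupy the first $i-1$ positions.

Let $p_t$ be the position of $a$ in $\alpha_t$, so that $p_r=i$. Suppose that $p=\max_{t\le r}p_t>i$, and take a maximal interval $t_0<t\le t_1$ in $[r]$ on which $p_t=p$. Then $t_1<r$. The point $(p-1,t_1)$ is an $A$-point, and so is $(p-1,t_0)$ unless $t_0=0$.

We have $\gamma_a[t]=\beta_p[t]$ for $t_0\le t\le t_1$. By (4), it follows that $\gamma_a[t]=\beta_{p-1}[t]$ at both ends of the interval, and at every intermediate $t$ for which $(p-1,t)$ is an $A$-point. At every other intermediate $t$, move (B) is available for $a$. So at most $n^2$ moves (B) make $\gamma_a[t]=\beta_{p-1}[t]$ for all $t_0\le t\le t_1$. Moves (A) then lower $p_t$ by one throughout the interval.

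Repeat this until $p_t=i$ for all $t\le r$. End the stage by using moves (B) to put the first $r$ entries of $\gamma_a$ in an independent, uniformly random order. After stage $m$ the law is $\nu_r(\theta)$.

Stage $i$ changes neither the tail at $r$ nor the restriction to $A\setminus a_i$. If $\eta$ is visited during this stage, then $\theta$ and $\eta$ have the same tail at $r$ and the same restriction to $\{a_{i+1},\dots,a_m\}$. By Lemma 5 there are at most $\Pi(r)(r!)^i$ such $\theta$. For each of them, the random orders chosen in earlier stages agree with $\eta$ with probability at most $(r!)^{-(i-1)}$. Step 1 therefore contributes at most $m\,\Pi(r_0)\,r_0!\le e^\Delta n^{Km}$ to (10).

*Step 2: from $\nu_r(\theta)$ to $\nu_{r+1}(\theta)$, for $r=r_0,\dots,n$.* To include $r=n$, let $\alpha_{n+1}$ be a fixed ordering of $A$, and let $\nu_{n+1}=\nu$ be uniform on the representations with every $\alpha_t$ equal to $\alpha_{n+1}$.

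Choose a shortest sequence of adjacent transpositions leading from $\alpha_r$ to $\alpha_{r+1}$. Each of them interchanges letters $a,a'$ which occur in opposite orders in these two orderings. Thus $\gamma_a[r]=\gamma_{a'}[r]$, by (6) if $r<n$ and trivially if $r=n$. We carry out the transposition in $\alpha_t$ for $t=r,r-1,\dots,1$, as follows.

1. By moves (B), slide $b=\gamma_a(t)$ forward to position $t$ in $\gamma_{a'}$.
2. Interchange $a$ and $a'$ in $\alpha_t$ by move (A).
3. By moves (B), slide $b$ to a uniformly random position among $t,\dots,r$ in $\gamma_{a'}$.

We claim that, just before $\alpha_t$ is treated, the first $r$ entries of the orderings $\gamma$ are uniformly distributed subject to their underlying sets and to $\gamma_a[t]=\gamma_{a'}[t]$. This is true for $t=r$. If it holds for $t$, then $b$ is among the first $t$ entries of $\gamma_{a'}$. The first operation is legal because $\alpha_1=\dots=\alpha_t$, and it makes the second legal. The third is legal because now $\alpha_t=\dots=\alpha_r$. Deleting $b$ from a uniform ordering and inserting it uniformly into another preserves uniformity, so the claim holds for $t-1$.

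For $t=0$ the extra condition is empty, and we may proceed to the next transposition. After the last one we have $\alpha_1=\dots=\alpha_{r+1}$. If $r<n$, finish by sliding $\gamma_a(r+1)$ to an independent uniform position among $1,\dots,r+1$, for every letter $a$. The resulting law is $\nu_{r+1}(\theta)$.

Call the initial state of this round and the states described in the claim *checkpoints*. There are at most $n^K$ of them. For given $\theta$, each is uniform on a set of size at least $(r!)^m/\max_t\binom rt\ge2^{-n}(r!)^m$, and its orderings $\alpha_t$ are not random. In any state of the round, each $\gamma_a$ differs from its value at the latest checkpoint by the displacement of at most one entry. So, given $\theta$ and the index of that checkpoint, a state $\eta$ allows at most $n^{2m}$ values for it. Hence $\eta$ is visited in this round with probability at most $2^nn^{Km}(r!)^{-m}$.

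If $r<n$, the round preserves the tail at $r+1$. By Lemma 5, at most $\Pi(r+1)((r+1)!)^m$ choices of $\theta$ can lead to $\eta$. If $r=n$, there are at most $|\mathcal F|\le m!\,\Pi(n)(n!)^m$ choices. In both cases the number is at most $e^\Delta n^{Km}(r!)^m$. Summing over the rounds proves (10). The construction uses polynomially many moves. ∎

**Proof of Theorem 1.**
Lemma 4 gives the last assertion, and the lower bound for $m\le n/e$. For $m>n/e$ we have $n=O(m)$, so the lower bound follows from Theorem 3 with $D=2$.

For the upper bound we use the multicommodity flow argument of Sinclair [10]. Let $f:\mathcal F\to\mathbb R$, and let $X_\theta$ be the end point of $P_\theta$. Since $X_\theta$ has law $\nu$,
$$\operatorname{Var}(f)\le\frac1{|\mathcal F|}\sum_\theta\bigl(f(\theta)-\mathbb E_\nu f\bigr)^2\le\frac1{|\mathcal F|}\sum_\theta\mathbb E\bigl(f(\theta)-f(X_\theta)\bigr)^2 .$$
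Erase the loops of each path and apply the Cauchy–Schwarz inequality along it. By (10),
$$\operatorname{Var}(f)\le\frac{2^ne^\Delta n^{Km}}{|\mathcal F|}\sum_{\{\eta,\eta'\}}\bigl(f(\eta)-f(\eta')\bigr)^2,$$
where the sum is over pairs that differ by one move. Every such transition has probability at least $1/(4n^2)$. The variational formula for the spectral gap therefore gives $g^{-1}\le2^ne^\Delta n^{Km}$. Since $\log|\mathcal F|=O(n^2\log n)$ by Proposition 1, inequality (3) completes the proof. ∎
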